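# Fourier Learning in Polynomial Time on Every Decomposable Configuration Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—A configurable system can be measured only on configurations that satisfy its constraints, and these may form an exponentially small part of the Boolean cube. The Kushilevitz–Mansour algorithm, the standard efficient method of Fourier learning, needs the whole cube. We obtain its guarantee on every domain given by a circuit in decomposable negation normal form (DNNF). Our algorithm measures a bounded function on valid configurations only. Its mean square error over these configurations is within ε of that of the best function of Fourier ℓ₁ norm at most L, and its running time is polynomial in the circuit size, the number of features, L and 1/ε. The circuit need not be deterministic, so the theorem covers unions and projections of compiled feature models and fixed-length slices of ambiguous context-free languages. Under the uniform distribution on any such domain, we also learn DNF formulas and agnostically learn decision trees in polynomial time with queries. These distributions can be exponentially far from every small probabilistic circuit.**

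## I. Introduction

The performance of a software system with $n$ optional features is a function $f$ of its configuration. Constraints among the features leave a set $D\subseteq\{0,1\}^n$ of *valid* configurations, and $f$ is defined only there. We want to predict $f$ accurately on $D$ after measuring a small part of it.

Zhang, Guo, Blais and Czarnecki [27] approached this problem through the Fourier transform. Their algorithm has an error guarantee, but it estimates all $2^n$ coefficients. They observed that the polynomial-time algorithm of Kushilevitz and Mansour [21] would avoid this cost if it could be made to work for partially defined functions, and left that question open.

There are two obstacles. The Kushilevitz–Mansour algorithm splices parts of different inputs, which usually gives an invalid configuration. Also, the characters are not orthogonal on $D$, so exponentially many can correlate with $f$. Extending $f$ by zero does not help, because error $\varepsilon$ on $D$ becomes error $\varepsilon|D|/2^n$ on the cube.

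We answer the question for every $D$ that is given by a DNNF circuit. This hypothesis is close to one that [27] already makes, namely that a solver such as sharpSAT can count $D$. The search of such a solver can be recorded as a deterministic DNNF [18], [23]. Our theorem also allows nondeterministic circuits, for which exact counting is #P-hard.

Our contributions are:

- A polynomial-time agnostic Fourier learner for the uniform distribution on any given DNNF, which measures only valid configurations (Theorem II.2).
- Polynomial-time query algorithms for DNF formulas and, agnostically, decision trees, under these distributions and their marginals (Section V). The closest earlier result [17] treats tree Bayesian networks with weak dependence along each edge.
- A proof that these distributions cannot in general be approximated, or even dominated, by small probabilistic circuits (Theorem VI.1). Our theorem therefore does not reduce by reweighting to hidden Markov models, low-treewidth networks or sum-product networks.

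Section II states the main theorem, and Sections III and IV prove it. Section V derives consequences. Section VI discusses scope and limits, and Section VII covers related work.

## II. Problem Formalization

### A. Fourier Transform

Let $\chi_z(x)=(-1)^{z\cdot x}$. Every $g:\{0,1\}^n\to\mathbb R$ can be written as $\sum_z\hat g(z)\chi_z$. We put $\|\hat g\|_1=\sum_z|\hat g(z)|$.

For functions on a finite set $A$, we write $\mathbb E_A$ for the uniform average, $\langle p,q\rangle=\mathbb E_A\,pq$ and $\|p\|^2=\langle p,p\rangle$. The set $A$ is always the domain of the functions involved. The Euclidean norm of a vector $w$ is $|w|$. Our error measure is
$$dist(f,g)=\mathbb E_D(f-g)^2 .$$

### B. Decomposable Domains

A *DNNF* [7] is a circuit of AND and OR gates over literals in which the inputs of each AND gate involve disjoint sets of variables. It is *deterministic* if the inputs of each OR gate are mutually exclusive. We do not assume this.

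**Theorem II.1** (Meel and de Colnet [22, Corollary 2]). *A satisfying assignment of a DNNF $C$ can be sampled within total variation distance $\eta$ of uniform in time $\mathrm{poly}(|C|,1/\eta)$.*

Together with Hoeffding's inequality, this lets us estimate the average of a polynomially bounded function over the models of a DNNF. Inverse-polynomial accuracy and exponentially small failure probability cost polynomial time. The word *estimate* always refers to this procedure.

### C. Problem Formalization

A *measurement* returns $f(x)$ for a chosen $x\in D$, to polynomially many bits. The predictor must be a circuit that makes no further measurements.

**Theorem II.2.** *There is a randomized algorithm with the following guarantee. It is given a DNNF $C$ with model set $\emptyset\ne D\subseteq\{0,1\}^n$, numbers $L\ge1$ and $\varepsilon,\delta\in(0,1)$, and measurement access to an arbitrary $f:D\to[-1,1]$. In time $\mathrm{poly}(|C|,n,L,1/\varepsilon,\log(1/\delta))$ it outputs $h:D\to[-1,1]$ such that, with probability at least $1-\delta$,*
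$$dist(f,h)\le\min_{\|\hat g\|_1\le L}dist(f,g)+\varepsilon .$$

With $L=t$, the minimum includes all $t$-sparse functions with coefficients in $[-1,1]$. A conjunction has Fourier $\ell_1$ norm at most 1. So the minimum also includes all regression trees with $t$ leaves, and all sums of $t$ feature interactions, with values in $[-1,1]$.

## III. The Learning Algorithm

### A. Overview

The algorithm does not search for large coefficients. It proceeds as follows.

1) Rewrite the circuit as a shallow grammar, and give each symbol a *dictionary* of explicit functions.
2) In each round, freeze the variables outside a random rule. Fit the remaining function from the current dictionaries, and append the fits to them.
3) Regress $f$ on the dictionary of the root.

Nondeterminism is the main difficulty. The two halves of a rule are dependent, so approximating them separately can inflate norms, and this loss compounds through the circuit. We use two devices. Parsing each configuration by a uniformly random derivation makes the inside of a symbol independent of the path to it, given the outside. Projecting one half of each rule in a reweighted norm then limits the loss to a constant factor per level.

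### B. Normalization

Assume $n\ge2$. A *grammar* has symbols $v$, each with a scope $S_v\subseteq[n]$ and a nonempty set $A_v\subseteq\{0,1\}^{S_v}$. A symbol with $|S_v|=1$ is a *leaf*, and its set is listed.

Every other symbol has *rules* $j=(v\to ab)$, in which $S_a$ and $S_b$ partition $S_v$. We put $A_j=A_a\times A_b$ and require $A_v=\bigcup_jA_j$. The union need not be disjoint. Every symbol is reachable from a root $o$ with $A_o=D$. Let $s$ bound both the number of symbols and the number of rules, and let $H$ be the length of a longest chain of rules.

**Lemma III.1.** *A DNNF can be converted in polynomial time into a grammar with $H=O(\log n)$.*

*Proof.* Smooth the circuit and read it as a polynomial with one indeterminate per literal. Apply depth reduction [26], [15], in the form of [22, Lemmas 2 and 3]. This gives in polynomial time a monotone $(+,\times)$ circuit of depth $O(\log n)$, with binary products, whose monomials are the elements of $D$.

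Nothing cancels, and each output monomial has exactly one literal per variable. Hence all monomials of a gate involve the same variables, and the inputs of a product have disjoint scopes. Take the gates as symbols. Give $v$ the rule $v\to ab$ for each product $a\times b$ reached from $v$ through sums only, and delete unreachable symbols. ∎

Let $N_v(x)$ count the derivations of $x$ from $v$. It is the indicator of $A_v$ at a leaf, and $\sum_{v\to ab}N_a(x_a)N_b(x_b)$ otherwise, where $x_a$ is the restriction of $x$ to $S_a$. Put $N=N_o$. A symbol occurs at most once in a derivation.

A *context* $\sigma$ at $v$ consists of a path of rules from $o$ to $v$ and an assignment $y$ to the variables outside $S_v$. We require $K_\sigma:=\prod_uN_u(y_u)>0$, where $u$ ranges over the siblings along the path. The empty context is also denoted by $o$.

Let $K_v(y)$ be the sum of $K_\sigma$ over the contexts at $v$ with assignment $y$, and let $B_v=\{y:K_v(y)>0\}$. Then
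$$A_v\times B_v\subseteq D. \tag{1}$$
The inside–outside dynamic program [2] computes these counts in polynomial time. It also samples $\sigma$ with probability $K_\sigma/K_v(y)$.

For a context $\sigma$ at $v$ and a rule $j=(v\to ab)$, define on $A_v$
$$\rho_\sigma(x)=\frac{K_v(y)N_v(x)}{N(x,y)},\qquad \rho_{\sigma,j}(x)=\frac{K_v(y)N_a(x_a)N_b(x_b)}{N(x,y)} .$$
These are the fractions of derivations of $(x,y)$ that use $v$ and $j$. They lie in $[0,1]$, and $\rho_\sigma=\sum_j\rho_{\sigma,j}$ unless $v$ is a leaf. Put $m_\sigma=\mathbb E_{A_v}\rho_\sigma>0$.

A point $x\in A_j$ determines two child contexts. The context $\sigma_a$ at $a$ extends $\sigma$ by $j$ and $x_b$. The context $\sigma_b$ at $b$ extends $\sigma$ by $j$ and $x_a$. The key identities are
$$\rho_{\sigma,j}(\cdot,x_b)=q_a\,\rho_{\sigma_a},\qquad \rho_{\sigma,j}(x_a,\cdot)=q_b\,\rho_{\sigma_b}. \tag{2}$$
Here $q_a=K_v(y)N_b(x_b)/K_a(x_b,y)\in(0,1]$ does not depend on $x_a$, and $q_b$ is symmetric.

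Finally, put $\omega_\sigma=|A_v|K_\sigma/(|D|K_v(y))$. By (1),
$$\sum_{\sigma\text{ at }v}\omega_\sigma=\frac{|A_v||B_v|}{|D|}\le1. \tag{3}$$
The *reference process* draws a uniform element of $D$ and then a uniform derivation of it. The probability that $\sigma$ occurs, that rule $j$ is applied there, and that the inside equals $x$ is $K_\sigma N_a(x_a)N_b(x_b)/(|D|N(x,y))$. Thus
$$\Pr[\sigma,j,x]=\frac{\omega_\sigma\rho_{\sigma,j}(x)}{|A_v|},\qquad \Pr[\sigma]=\omega_\sigma m_\sigma. \tag{4}$$

### C. Learning the Dictionaries

Set
$$\gamma=1/\lceil2^{16}\,8^HsL^2/\varepsilon^2\rceil,\qquad T=40s/\gamma^4 .$$
The dictionary $\Phi_v$ is a vector of functions $A_v\to[-T,T]$, initially empty. Let $\mathrm{clip}$ denote truncation to $[-1,1]$.

**Lemma III.2.** *Let $\rho:A\to[0,1]$, $F:A\to[-1,1]$ and $\Theta:A\to[-M,M]^k$. From $\mathrm{poly}(k,M,1/\tau)$ correct estimates one can compute $h:A\to[-1,1]$ with $|\mathbb E_A\,\rho(F-h)\Theta|\le\tau$. A program of polynomial length computes $h(x)$ from $\Theta(x)$.*

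*Proof.* Let $\lambda=\tau/(2k)$ and start from $h=0$. Estimate $\mathbb E\,\rho(F-h)\theta$ to within $\lambda/2$ for each coordinate $\theta$ of $\Theta$. If some estimate exceeds $3\lambda/2$ in absolute value, replace $h$ by $\mathrm{clip}(h\pm\lambda\theta/M^2)$, with the sign of the estimate, and repeat. Each step lowers $\mathbb E\,\rho(F-h)^2\le1$ by at least $\lambda^2/M^2$. At termination each coordinate has magnitude at most $2\lambda$. ∎

Given the dictionaries, we associate the following objects with contexts.

*Targets and fits.* Each context $\sigma$ at $v$ has a target $F_\sigma:A_v\to[-1,1]$, starting with $F_o=f$. For each rule $j=(v\to ab)$, Lemma III.2 gives $h_{\sigma,j}:A_j\to[-1,1]$ such that $r_{\sigma,j}:=\rho_{\sigma,j}(F_\sigma-h_{\sigma,j})$ satisfies
$$\big|\mathbb E_{A_j}\,r_{\sigma,j}\,(\Phi_v,\ \Phi_a\otimes\Phi_b)\big|\le\gamma^3/s. \tag{5}$$
The targets of the child contexts are
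$$F_{\sigma_a}=\tfrac12(F_\sigma-h_{\sigma,j})(\cdot,x_b),\qquad F_{\sigma_b}=\tfrac12(F_\sigma-h_{\sigma,j})(x_a,\cdot).$$
Put $u_\sigma=\sum_j\rho_{\sigma,j}h_{\sigma,j}$, where each term vanishes outside $A_j$. At a leaf put $u_\sigma=\rho_\sigma F_\sigma$, a table of at most two numbers. In both cases $|u_\sigma(x)|\le\rho_\sigma(x)$.

*Reweighted projections.* Fix $\sigma$ and $j$, and let $\bar\rho(x_a)=\mathbb E_{x_b\in A_b}\rho_{\sigma,j}(x_a,x_b)$. Let $d(x_a)$ be $2\gamma$ plus the empirical version of this average over one stored sample of points $x_b$. By a union bound over $A_a$, a sample of polynomial size gives
$$\bar\rho+\gamma\le d\le\bar\rho+3\gamma\quad\text{on all of }A_a. \tag{6}$$
In particular $\gamma\le d\le2$.

For $p:A_a\to\mathbb R$, let $Rp=w\cdot\Phi_a$, where $w$ minimizes $\mathbb E\,d(p-w\cdot\Phi_a)^2+\gamma^3|w|^2$. The map $R$ is linear and self-adjoint for the $d$-weighted inner product. The normal equations give
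$$\mathbb E\,d(p-Rp)\Phi_a=\gamma^3w,\qquad \mathbb E\,d(Rp)^2+\gamma^3|w|^2\le\mathbb E\,dp^2. \tag{7}$$

For the child context $\sigma_a$, take the column $e=r_{\sigma,j}(\cdot,x_b)$ and define
$$k_{\sigma_a}=d\cdot R(e/d).$$
Since $\mathbb E\,e^2/d\le4/\gamma$, equation (7) gives
$$\|k_{\sigma_a}\|^2\le8/\gamma,\qquad |\mathbb E\,(e-k_{\sigma_a})\Phi_a|\le2\gamma. \tag{8}$$

*One round.* Draw a uniform rule $j=(v\to ab)$ and a uniform point $(x,y)\in D$, where $x$ is the part on $S_v$. If $x\in A_j$ and $y\in B_v$, draw a context $\sigma$ at $v$ with assignment $y$, with probability $K_\sigma/K_v(y)$. Then select $u_{\sigma_a}$ and $k_{\sigma_a}$ for $\Phi_a$, and $u_{\sigma_b}$ for $\Phi_b$. In every round also select $u_o$ for $\Phi_o$. Observe that
$$\text{each triple }(\sigma,j,x)\text{ is drawn with probability at least }\frac{\omega_\sigma}{s|A_v|}. \tag{9}$$

Append the selected functions, each computed to within $\gamma^3$ pointwise. At any point where a new entry exceeds $T$ in absolute value, *reset* the whole dictionary vector of that symbol to zero.

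### D. Error Analysis

We analyze an *ideal run*, in which the draws from $D$ are exactly uniform and any estimate that misses its tolerance is replaced by the exact value. If (6) fails, $d$ is replaced by $\bar\rho+2\gamma$. Only polynomially many draws and estimates occur, so the real run can be coupled to agree with the ideal run with probability $0.99$.

In each round, imagine the coins for all contexts tossed in advance. All the objects above are then defined, and they are independent of the triple drawn in that round.

Fix a character $\chi$, and let $\chi_v$ be its factor on $S_v$. Then $\chi_v=\chi_a\chi_b$ on $A_j$. Define
$$\Psi_v=\min_w\ \|\chi_v-w\cdot\Phi_v\|^2+|w|^2\le1 .$$
Let $w_v$ be the minimizer, $\varphi_v=w_v\cdot\Phi_v$ and $\zeta_v=\chi_v-\varphi_v$. Then $|w_v|\le1$ and $\|\zeta_v\|\le1$. The algorithm does not know $\chi$ or any of these quantities.

**Step 1: Selected functions rarely correlate with $\zeta$.** Let $\Delta$ be the largest value of $\langle u,\zeta_v\rangle^2$ in a round, over the functions $u$ selected for the various $\Phi_v$. We claim that in every ideal run
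$$\text{the average of }\Delta\text{ over the }T\text{ rounds is at most }2\gamma^3. \tag{10}$$

By (8), every appended function $\tilde u$ has $\|\tilde u\|^2\le9/\gamma$. Optimizing its coefficient lowers $\Psi_v$ by at least $\langle\tilde u,\zeta_v\rangle^2/(1+\|\tilde u\|^2)$. For the function that attains $\Delta$, this is at least $\frac\gamma{10}(\Delta/2-\gamma^6)$.

With the coefficients held fixed, a reset raises $\Psi_v$ by at most the measure of the reset points. By Markov's inequality, that measure is at most $9/(\gamma T^2)$ per appended function. At most $4T$ functions are appended, so the total increase is at most 1.

Since $0\le\sum_v\Psi_v\le s$, the sum of $\frac\gamma{10}(\Delta/2-\gamma^6)$ over the rounds is at most $2s$. The average of $\Delta$ is therefore at most $40s/(\gamma T)+2\gamma^6\le2\gamma^3$.

**Step 2: The error at a context.** In Steps 2 and 3, fix a round and its coins. For $\sigma$ at $v$, define
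$$c_\sigma=\frac{\langle\rho_\sigma F_\sigma-u_\sigma,\chi_v\rangle}{m_\sigma},\qquad\alpha_\sigma=|\langle u_\sigma,\zeta_v\rangle| .$$
Then $|c_\sigma|\le2$, and $c_\sigma=0$ at a leaf. At other symbols $\rho_\sigma F_\sigma-u_\sigma=\sum_jr_{\sigma,j}$. With $\kappa_j=|A_j|/|A_v|\le1$, this gives
$$m_\sigma c_\sigma=\sum_j\kappa_j\langle r_{\sigma,j},\chi_v\rangle, \tag{11}$$
where the $j$-th inner product is taken on $A_j$. In the same way, (5) gives $|\langle\rho_\sigma F_\sigma-u_\sigma,\varphi_v\rangle|\le\gamma^3$. Hence, for every context,
$$|\langle\rho_\sigma F_\sigma,\zeta_v\rangle|\le m_\sigma|c_\sigma|+\alpha_\sigma+\gamma^3. \tag{12}$$

**Step 3: One rule.** Fix $\sigma$ and $j=(v\to ab)$, and write $\rho,r$ for $\rho_{\sigma,j},r_{\sigma,j}$. The child contexts are functions of $x\in A_j$. Put
$$m_j=\mathbb E_{A_j}\rho,\qquad I_a=\mathbb E_{A_j}\rho\,c_{\sigma_a}^2,\qquad I_b=\mathbb E_{A_j}\rho\,c_{\sigma_b}^2,$$
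$$\xi_{\sigma,j}(x)=\alpha_{\sigma_a}+\alpha_{\sigma_b}+|\langle k_{\sigma_a},\zeta_a\rangle| .$$
We claim that
$$|\langle r,\chi_v\rangle|\le2\sqrt{m_j}\,\big(\sqrt{I_a}+\sqrt{I_b}\big)+5\|\xi_{\sigma,j}\|/\sqrt\gamma+11\gamma. \tag{13}$$

Let $\psi=R\chi_a=w\cdot\Phi_a$. By (6) and (7),
$$\mathbb E\,\bar\rho\psi^2\le\mathbb E\,d\psi^2\le m_j+3\gamma\le2,\qquad\|\psi\|^2\le2/\gamma,\qquad|w|^2\le2/\gamma^3 .$$
The first of these bounds is the reason for reweighting. Split
$$\chi_v=(\chi_a-\psi)\chi_b+\psi\zeta_b+\psi\varphi_b .$$

*First term.* Fix $x_b$, and let $e=r(\cdot,x_b)$ and $k=k_{\sigma_a}$. Self-adjointness of $R$ gives $\langle e,\psi\rangle=\langle k,\chi_a\rangle$. Therefore
$$\langle e,\chi_a-\psi\rangle=\langle e,\zeta_a\rangle-\langle k,\zeta_a\rangle+\langle e-k,\varphi_a\rangle .$$
The last summand is at most $2\gamma$ in absolute value, by (8). By (2), $e=2q_a\rho_{\sigma_a}F_{\sigma_a}$, so (12) gives
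$$|\langle e,\zeta_a\rangle|\le2q_am_{\sigma_a}|c_{\sigma_a}|+2\alpha_{\sigma_a}+2\gamma^3 .$$
Here $q_am_{\sigma_a}$ is the average of $\rho(\cdot,x_b)$. Averaging over $x_b$ and applying Cauchy–Schwarz yields
$$|\langle r,(\chi_a-\psi)\chi_b\rangle|\le2\sqrt{m_jI_a}+2\|\xi_{\sigma,j}\|+3\gamma .$$

*Second term.* Fix $x_a$. By (2) and (12),
$$|\langle r(x_a,\cdot),\zeta_b\rangle|\le2\bar\rho(x_a)|c_{\sigma_b}|+2\alpha_{\sigma_b}+2\gamma^3 .$$
Multiply by $|\psi(x_a)|$, average, and apply Cauchy–Schwarz:
$$|\langle r,\psi\zeta_b\rangle|\le2\sqrt{(m_j+3\gamma)I_b}+2\sqrt{2/\gamma}\,\big(\|\xi_{\sigma,j}\|+\gamma^3\big).$$
We have $\sqrt{m_j+3\gamma}\le\sqrt{m_j}+3\gamma/(2\sqrt{m_j})$ and $I_b\le4m_j$. So the right side is at most $2\sqrt{m_jI_b}+3\|\xi_{\sigma,j}\|/\sqrt\gamma+7\gamma$.

*Third term.* By (5), $|\langle r,\psi\varphi_b\rangle|\le\gamma^3|w||w_b|\le\gamma$.

Adding the three bounds proves (13).

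**Step 4: Summing over the grammar.** Let $P_a(\sigma)$ and $P_b(\sigma)$ be the expectations of $c^2$ at the left and right child contexts, in the reference process conditioned on $\sigma$. By (4),
$$\sum_j\kappa_jm_j=m_\sigma,\qquad\sum_j\kappa_jI_a=m_\sigma P_a,\qquad\sum_j\kappa_jI_b=m_\sigma P_b .$$
Put $e_\sigma=\sum_j\kappa_j(5\|\xi_{\sigma,j}\|/\sqrt\gamma+11\gamma)$. Then (11), (13) and Cauchy–Schwarz give
$$|c_\sigma|\le2\big(\sqrt{P_a}+\sqrt{P_b}\big)+e_\sigma/m_\sigma .$$
Multiply by $|c_\sigma|$. Bound the first product by $c_\sigma^2/2+4(P_a+P_b)$, and use $|c_\sigma|\le2$ in the second. This gives
$$c_\sigma^2\le8(P_a+P_b)+4e_\sigma/m_\sigma .$$

Now multiply by $\Pr[\sigma]=\omega_\sigma m_\sigma$ and sum over the contexts at each depth. The factor $m_\sigma$, which may be exponentially small, cancels in the error term. Since $c$ vanishes at leaves,
$$c_o^2\le4\cdot8^H\sum_\sigma\omega_\sigma e_\sigma .$$

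By (3), $\sum_{\sigma,j}\omega_\sigma\kappa_j\le s$. When the round draws $(\sigma,j,x)$, we have $\xi_{\sigma,j}(x)^2\le9\Delta$. So (9) gives
$$\sum_{\sigma,j}\omega_\sigma\kappa_j\|\xi_{\sigma,j}\|^2=\sum_{\sigma,j,x}\frac{\omega_\sigma\,\xi_{\sigma,j}(x)^2}{|A_v|}\le9s\,\mathbb E\Delta,$$
where the expectation is over the draw. One more use of Cauchy–Schwarz yields
$$c_o^2\le4\cdot8^Hs\,\big(15\sqrt{\mathbb E\Delta/\gamma}+11\gamma\big).$$

Average over the run and a uniformly random round. By (10) and concavity, $\mathbb E\,c_o^2\le132\cdot8^Hs\gamma$. At the root, $\rho_o=1$, $m_o=1$ and $\alpha_o^2\le\Delta$. Hence (12) gives
$$\mathbb E\,|\langle f,\zeta_o\rangle|\le13\sqrt{8^Hs\gamma}\le\frac{\varepsilon}{16L}. \tag{14}$$

**Step 5: The predictor.** For $p:D\to\mathbb R$, let $Pp=w(p)\cdot\Phi_o$, where $w(p)$ minimizes $\|p-w\cdot\Phi_o\|^2+|w|^2$. The map $P$ is linear, and $\zeta_o=\chi-P\chi$.

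Let $g$ attain the minimum in Theorem II.2. The run does not depend on $\chi$, so (14) holds for every character. By linearity, $\mathbb E|\langle f,g-Pg\rangle|\le\varepsilon/16$. With probability at least $3/4$, some round therefore has $|\langle f,g-Pg\rangle|\le\varepsilon/4$.

As in (7), $\|Pg\|^2+|w(g)|^2\le\|g\|^2$. In such a round,
$$\|f-Pf\|^2\le\|f-Pg\|^2+|w(g)|^2\le\|f-g\|^2+2\langle f,g-Pg\rangle\le dist(f,g)+\varepsilon/2 .$$

Computing $Pf$ to within $\varepsilon/32$ pointwise and clipping it adds at most $\varepsilon/8$ to the error. Choosing among the candidates by estimates of accuracy $\varepsilon/8$ adds at most $\varepsilon/4$. Repeating the run $O(\log(2/\delta))$ times gives the confidence claimed in Theorem II.2.

**Algorithm 1** Fourier learning on a DNNF

1. Convert $C$ into a grammar of height $O(\log n)$.
2. Repeat $O(\log(2/\delta))$ times, starting from empty dictionaries. In each of $T$ rounds:
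   - Record the candidate $\mathrm{clip}(Pf)$ and select $u_o$.
   - Draw a rule and a valid configuration. If they are compatible, draw a context $\sigma$, compute the fits along its path, and select $u_{\sigma_a}$, $k_{\sigma_a}$ and $u_{\sigma_b}$.
   - Append the selected functions and apply the reset.
3. Return the candidate with the least estimated error.

## IV. Implementation

It remains to bound the running time. Since $H=O(\log n)$, both $1/\gamma$ and $T$ are polynomial.

### A. Evaluating Dictionaries

A new entry of $\Phi_v$ is a polynomial-length program. On input $x$ it reads three kinds of data:

- stored numbers and assignments;
- derivation counts;
- the earlier vectors $\Phi_v(x)$, $\Phi_a(x_a)$ and $\Phi_b(x_b)$, for rules $j=(v\to ab)$ with $x\in A_j$.

It never calls $f$, and it never evaluates a dictionary at a point other than a restriction of $x$. The fits of ancestor contexts affect it only through stored numbers.

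To evaluate $\Phi_v(x)$, we therefore compute, round by round, the vector $\Phi_{v'}(x_{v'})$ for every symbol $v'$ at or below $v$ with $x_{v'}\in A_{v'}$. Entries are rounded within the permitted tolerance, so bit lengths stay polynomial. The total time is polynomial, and the same holds for the final predictor.

### B. Measurements and Estimates

Evaluating $F_\sigma(x)$ takes at most $H$ stored fits and one measurement, at $(x,y)$. This configuration is valid by (1).

A round computes at most $3s+H$ fits and two ridge regressions. Every average in these computations is of a polynomially bounded function over a set $A_v$ or $A_j$, so Theorem II.1 applies. Each ridge system has least eigenvalue at least $\gamma^3$. Inverse-polynomial accuracy in its entries therefore gives the required pointwise accuracy. This completes the proof of Theorem II.2. ∎

## V. Consequences

### A. Domains and Distributions

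DNNF is closed under union and under projection onto a subset of the variables, with polynomial overhead [7]. Theorem II.2 thus applies to the uniform distribution on the visible configurations of a compiled feature model with hidden features.

It also applies to the binary words of length $n$ of any context-free grammar, ambiguous or not. Put the grammar in Chomsky normal form and use one gate for each nonterminal and interval.

**Corollary V.1.** *Let $\mu$ be the marginal on $x$ of the uniform distribution on the models $(x,x')$ of a given DNNF. Theorem II.2 holds with errors measured under $\mu$ and measurements made in its support.*

*Proof.* Learn $f(x)$ as a function of $(x,x')$, and average the predictor over $x'$ given $x$. By Jensen's inequality this does not increase the error. Fixing $x$ leaves a DNNF, so the average can be estimated. By a union bound, one random string gives accurate estimates for all $x$, and we store it in the predictor. ∎

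A *probabilistic circuit* is a DNNF with binary gates in which the two inputs of each OR gate have the same variables, and each OR gate chooses an input with a given probability. It generates $x$ from the top down. Hidden Markov models, and graphical models with a tree decomposition of width $O(\log n)$, have probabilistic circuits of polynomial size [8].

With rational probabilities, such circuits are a special case of Corollary V.1. Give an OR gate with probability $p/q$ a private block of variables encoding an integer in $[0,q)$, and let it choose its first input when the integer is below $p$. Blocks of unvisited gates range freely over their intervals. Comparisons with constants have small decision diagrams, and the inputs of an AND gate share no gate. So the consistent assignments have a DNNF of polynomial size, and its marginal on $x$ is the distribution of the circuit.

### B. Boolean Targets

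**Corollary V.2.** *Let $\mu$ be as in Corollary V.1, and let $f$ take values in $\{\pm1\}$. With queries in the support of $\mu$, one can find, with probability $1-\delta$, a classifier whose error under $\mu$ is at most:*

*(a) $\varepsilon$ plus the least error of a decision tree with $t$ leaves;*

*(b) $\varepsilon$, if $f$ is a DNF formula with $t$ terms.*

*The time is $\mathrm{poly}(|C|,n,t,1/\varepsilon,\log(1/\delta))$.*

*Proof.* We use potential-based boosting [20], [9]. All inner products are under $\mu$. Put $\eta=\varepsilon/(2t+1)$.

Suppose that $F$ takes values in $[-1,1]$ and $|\langle F,\chi\rangle|\ge\eta$ for some character. One of $\pm\eta\chi$ has squared error at most $\|F\|^2-\eta^2$. So Corollary V.1, with $L=1$ and accuracy $\eta^2/2$, returns $h$ with $\langle F,h\rangle\ge\eta^2/4$.

Start from $G=0$. Let $W(u)=\max(0,\min(1,1-u))$ and $F=f\,W(fG)$. Run the learner on $F$, and estimate $\langle F,p\rangle$ to within $\eta^2/16$ for $p\in\{h,-\mathrm{sign}\,G\}$. If an estimate is at least $3\eta^2/16$, add $\eta^2p/8$ to $G$ and repeat.

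Since $W$ is 1-Lipschitz, each step lowers the nonnegative potential $\mathbb E\int_{fG}^\infty W$ by at least $\eta^4/128$. The potential starts at $1/2$. At termination, $|\langle F,\chi\rangle|\le\eta$ for all $\chi$, and $\langle F,-\mathrm{sign}\,G\rangle\le\eta$. Output $\mathrm{sign}\,G$, and note that $W(fG)=1$ wherever it errs.

For (a), let $g$ be a tree with $t$ leaves. Where $\mathrm{sign}\,G$ is correct, $f\cdot(g-\mathrm{sign}\,G)\le0$. Hence
$$\langle f,g-\mathrm{sign}\,G\rangle\le\langle F,g-\mathrm{sign}\,G\rangle\le(t+1)\eta .$$
The left side is twice the excess error.

For (b), let $g$ be twice the number of satisfied terms, minus one. Then $fg\ge1$ and $\|\hat g\|_1\le2t+1$. The error is at most $\mathbb E\,W(fG)\le\langle F,g\rangle\le\varepsilon$. ∎

## VI. Discussion

### A. Comparative Analysis

Table I compares the guarantees.

TABLE I. Fourier learning algorithms

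| Method | Distribution | Time |
|---|---|---|
| Zhang et al. [27] | Uniform; constraints handled by rescaling | Estimates $2^n$ coefficients |
| Kushilevitz–Mansour [21] | Uniform on the whole cube | Polynomial |
| Heidari–Khardon [17] | Difference-bounded tree networks | Polynomial for fixed bounds |
| This paper | Uniform on any given DNNF, and marginals | Polynomial |

One might try to avoid nondeterminism by learning under a probabilistic circuit $\nu$ that approximates the uniform distribution $\mu$ on $D$. It would even suffice to have $\mu\le\mathrm{poly}(n)\,\nu$ on most of $D$. This is impossible in general.

**Theorem VI.1.** *There is $c>0$ such that, for all large $r$ and $n=r^3$, some DNNF of size $O(n)$ has the following property. If $\mu$ is uniform on its models and $\nu$ is computed by a probabilistic circuit with at most $2^{cr}$ gates, then*
$$\sum_x\min\big(\mu(x),\,2^{cr}\nu(x)\big)\le2^{-cr}.$$

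*Proof.* Place variables on the $r\times r$ grid. Let $Q_1$ and $Q_2$ be the sums modulo 2 of $x_ix_{i'}$ over the horizontal and the vertical edges, respectively. Let $D_0=\{Q_1=1\}\cup\{Q_2=1\}$, with uniform distribution $\mu_0$. Each of the two sets has an ordered decision diagram of size $O(r^2)$, so $D_0$ has a DNNF of that size.

Put $\phi=(-1)^{Q_1+Q_2}$. The forms $Q_1$, $Q_2$ and $Q_1+Q_2$ have rank $\Omega(r)$, so $(Q_1,Q_2)$ is asymptotically uniform. Hence $D_0$ has density $3/4+o(1)$, and $\mathbb E_{\mu_0}\phi=-1/3+o(1)$.

Any partition of the grid into two parts, each with at least a third of the variables, cuts $\Omega(r)$ edges. The degree is bounded, so the cut contains an induced matching of size $\ell=\Omega(r)$. Its adjacency matrix therefore has rank at least $\ell$ over $\mathbb F_2$. Lindsey's lemma gives $|\mathbb E\,pq\phi|\le2^{-\ell/2}\|p\|\|q\|$ for functions $p,q$ of the two parts, with averages over the cube.

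Let $\nu_0$ be computed by a probabilistic circuit with $S\le2^{\ell/8}$ gates, and let $\theta$ be its total variation distance from $\mu_0$. Follow its random choices from the root, taking the input with more variables at each AND gate. Stop at the first gate with at most two thirds of the variables. Given that gate, its inside and outside are independent. So $\nu_0$ is a mixture of at most $S$ product densities $pq$ over balanced partitions, with $\mathbb Ep=\mathbb Eq=1$.

Set each $p$ and $q$ to zero wherever it exceeds $\Lambda=2^{\ell/4}$. The remaining mass contributes at most $\Lambda2^{-\ell/2}=o(1)$ to $|\mathbb E_{\nu_0}\phi|$. The removed mass lies on a set of density at most $2S/\Lambda=o(1)$, so it totals at most $\theta+o(1)$. Therefore $1/3-2\theta\le\theta+o(1)$, and $\theta\ge1/10$ for large $r$. It follows that
$$\sum_x\sqrt{\mu_0(x)\nu_0(x)}\le\sqrt{1-\theta^2}\le\sqrt{0.99}.$$

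Now take $D=D_0^{\,r}$. Conditioning and marginalizing a probabilistic circuit do not increase its size. Induction over the $r$ blocks gives $\sum_x\sqrt{\mu(x)\nu(x)}\le0.99^{r/2}$. The theorem follows from $\min(\mu,K\nu)\le\sqrt{K\mu\nu}$, for small enough $c$. ∎

### B. Threats to Validity

The polynomial in Theorem II.2 has large degree, and we have not implemented the algorithm. The DNNF must be supplied, and $f$ must be bounded. The predictor is a circuit, not a list of Fourier coefficients. The guarantee is in terms of $\|\hat g\|_1$, so it does not cover sparse functions with superpolynomially large coefficients.

The number of measurements grows with $|C|$. Some such growth is necessary under a standard assumption.

**Proposition VI.2.** *Assume that parities of polynomially many uniform points, with noise rate $1/100$, are computationally indistinguishable from random labels. Then no algorithm meets Theorem II.2 with a number of measurements polynomial in $n,L,1/\varepsilon$ and $\log(1/\delta)$ alone.*

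*Proof.* Suppose that $n^k$ measurements suffice for $L=1$ and $\varepsilon=\delta=1/10$. Let $D$ list the points of $2n^k$ challenge examples, which are distinct with high probability. Let $f$ give their labels in $\{\pm1\}$. For a noisy parity, $dist(f,h)\le0.15$ with probability at least $0.8$. For random labels, half of $D$ is unmeasured, so $dist(f,h)\ge1/2-o(1)$ with high probability. Evaluating $h$ on $D$ distinguishes the two cases. ∎

## VII. Related and Future Work

Query learning through the Fourier transform begins with Goldreich and Levin [13] and Kushilevitz and Mansour [21]. Jackson [19] learned DNF formulas under uniform and bounded product distributions. Gopalan, Kalai and Klivans [14] learned decision trees agnostically under the uniform distribution.

The closest work is that of Heidari and Khardon [17]. They run the Kushilevitz–Mansour algorithm in a basis induced by a Bayesian network, and derive learning results for difference-bounded trees and junta distributions. They also show that, outside such classes, even one literal can have exponential norm in that basis. We avoid a fixed basis. They can handle an unknown tree distribution, whereas we need the circuit.

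Other results beyond product distributions assume local smoothness [1], a shallow decision tree decomposition [4], or high-temperature or local sampling conditions [6], [10]. General hard constraints meet none of these assumptions. Multiplicity automata [3] give exact learning algorithms for sparse polynomials, but that setting is noise-free.

Several of our tools are borrowed. Lemma III.2 and Step 1 are energy arguments in the style of weak regularity [12], [25]. Keeping a small space of functions at each node recalls the hierarchical singular value decomposition [16] and agnostic learning of product states [11]. Depth reduction and sampling come from [26], [15], [22]. Theorem VI.1 combines the row-or-column construction that separates DNNF from deterministic DNNF [5] with the discrepancy method for monotone circuits [24]. To our knowledge, the use of random derivations and reweighted projections for learning is new.

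Two questions remain. One is whether a number of measurements nearly linear in $|C|$ suffices. The other is whether the coefficient bound can be dropped for $t$-sparse functions.

## VIII. Conclusion

Efficient Fourier learning does not need the whole cube. Whenever the valid configurations are given by a DNNF, a bounded performance function can be learned in polynomial time, from valid measurements alone, as accurately as the best model of bounded Fourier $\ell_1$ norm up to an additive $\varepsilon$. This holds even when counting the configurations exactly is intractable and no small probabilistic circuit approximates their distribution.
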